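# An Exponential Lower Bound for LMI Descriptions of the Observation MARE Over Multiple Erasure Channels

Claude

*Autonomous unpublished manuscript*

This note asks whether the LMI of Garone, Sinopoli, Goldsmith and Casavola [1] needs its blocks for all $2^m$ arrival patterns of $m$ independent erasure channels. In [1] that LMI is derived for the control modified algebraic Riccati equation (MARE) of [2], and the observation case is left to duality. With respect to size, the two cases differ sharply. The control LMI reduces to polynomial size by a standard computation.

For the observation MARE we prove the following. **At every fixed arrival probability in $(0,1)$, there are plants with $m$ scalar sensors and at most $m$ states for which every LMI describing the Riccati inequality in the variable $Y=S^{-1}$ has size $2^{\Omega(m)}$.** Arbitrary auxiliary variables and real coefficients are allowed, and no complexity assumption is used. For some $c>0$, the bound persists if the LMI may be conservative by a factor $2^{cm}$. It also holds for tests of the steady-state error that are affine in the inverse noise covariance. The precise statement is the final theorem.

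The observation MARE and its LMI go back to [3] for one channel and to [4] for two. The exponential number of blocks is identified as an obstacle in [5], which gives smaller sufficient conditions for Markovian channels. We know of no earlier lower bound for this equation. Superpolynomial lower bounds for LMI descriptions of combinatorial polytopes began with [6], and exponential bounds for combinatorial problems were obtained in [7]–[9].

The Riccati inequality leads to a matrix that differs from one with a small semidefinite factorization only by a constant $\epsilon$, and $\epsilon$ is far below the reciprocal of the number of columns. The shift in [7], for comparison, is fixed. To our knowledge, earlier bounds do not cover this range, and Lemmas L3 and L4 supply one. The matrix is a weighted form of Grigoriev's knapsack inequality [10], which is also used in [6]. The significance of very small shifts was pointed out by Hrubeš [11].

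Consider a plant with state matrix $A\in\mathbb R^{n\times n}$ and process noise covariance $W\succ0$. The rows of $C\in\mathbb R^{m\times n}$ are sensors with independent unit-variance noises. Each reading arrives independently with probability $\bar\nu\in(0,1)$. For $I\subseteq\{1,\dots,m\}$, let $N_I$ be the diagonal indicator matrix of $I$, and let $\eta_I^2=\bar\nu^{|I|}(1-\bar\nu)^{m-|I|}$. The observation MARE is the averaged Kalman update
$$
S_{t+1}=g(S_t),\qquad g(S)=W+\sum_I\eta_I^2\,A\left(S^{-1}+C^TN_IC\right)^{-1}A^T,\qquad S_0=W. \tag{1}
$$

An *LMI of size $r$ in $Y$* is a condition $L(Y,Z)\succeq0$ or $L(Y,Z)\succ0$. Here $L$ is affine with real symmetric $r\times r$ values, and $Z$ is any finite list of real variables. Several inequalities are counted as one block diagonal inequality. The LMI *accepts* $Y$ if it holds for some $Z$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

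The first two propositions collect standard facts.

**Proposition (P1)** -

a) The set $\{Y\succ0: Y^{-1}\succ g(Y^{-1})\}$ is described by an LMI of size $2n+2^m(n+m)$, jointly affine in its variables and $W^{-1}$.

b) Given a vector $e$ and a number $\tau$, one further block of size $n+1$ makes this LMI feasible exactly when (1) converges to a limit $\bar S$ with $e^T\bar Se<\tau$.

c) The control inequality $S\succ\phi(K,S)$, $S\succ0$, of [1] is equivalent to an LMI of size $(m+3)n+m$ in $Y=S^{-1}$ and $Z=S^{-1}K$.

**Proof** - a) In the semidefinite order, the minimum over $K_I$ of
$$
(A+K_IN_IC)S(A+K_IN_IC)^T+K_IN_IK_I^T
$$
is $A(S^{-1}+C^TN_IC)^{-1}A^T$. With $Z_I=YK_I$, the inequality becomes
$$
Y\succ YWY+\sum_I\eta_I^2\left[(YA+Z_IN_IC)Y^{-1}(YA+Z_IN_IC)^T+Z_IN_IZ_I^T\right].
$$
Schur complements give the LMI, as in [1].

b) The map $g$ is monotone, so the iterates are nondecreasing. Any $S\succ g(S)$ bounds them from above. Conversely, if they converge, then $g(\lambda\bar S)\preceq\lambda\bar S-(\lambda-1)W$ for all $\lambda>1$. It therefore suffices to add $e^TY^{-1}e<\tau$.

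c) In [1], with input matrix $B$ and input weight $U$,
$$
\phi(K,S)=W+\sum_I\eta_I^2\left[(A^T+KN_IB^T)S(A^T+KN_IB^T)^T+KN_IUN_IK^T\right].
$$
The gain does not depend on $I$, so only two moments of $N_I$ enter, as usual for multiplicative noise [12, Ch. 9]. Put $F=YA^T+\bar\nu ZB^T$, $F_i=ZN_{\{i\}}B^T$ and $\bar U=\sum_I\eta_I^2N_IUN_I$. The inequality reads
$$
Y\succ YWY+FY^{-1}F^T+Z\bar UZ^T+\bar\nu(1-\bar\nu)\sum_{i=1}^mF_iY^{-1}F_i^T,
$$
and Schur complements apply again. $\Box$

**Proposition (P2)** - Suppose that an LMI of size $r$ accepts a nonempty family of points $Y_a$, and that the affine functions $f_z$ are nonnegative on everything it accepts. Then there are positive semidefinite matrices $Q_a,V_z$, of a common size at most $r+1$, with $f_z(Y_a)=\operatorname{tr}(Q_aV_z)$.

**Proof** - This is the factorization argument of [13], [14]. A feasible strict LMI may be replaced by the nonstrict one, whose solutions are limits of strict solutions. Restrict $L$ to the affine hull of its solutions and remove the common kernel of its values there. Some solution now makes $L$ positive definite. Strong duality gives $f_z=\operatorname{tr}(LV'_z)+c_z$ on that affine hull, with $V_z'\succeq0$ and $c_z\ge0$. Take $Q_a=\operatorname{diag}(L(Y_a,Z_a),1)$ for a solution $(Y_a,Z_a)$, and $V_z=\operatorname{diag}(V_z',c_z)$. $\Box$

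The next four lemmas give a lower bound for such factorizations. Part a) of the first is classical [15].

**Lemma (L1)** - Let $\mathcal J$ consist of $2\varrho+1$ consecutive integers, with $\varrho\ge d^2\ge1$.

a) Let $p$ be a real polynomial of degree at most $d$ with $|p|\le1$ on $\mathcal J$. Then $|p|\le2$ on the convex hull of $\mathcal J$. Moreover, $|p(t)-p(j)|\le1/2$ whenever $j\in\mathcal J$, $t\in\mathbb C$ and $|t-j|\le\varrho/(8d^2)$.

b) Let $T$ be a real $R\times R$ matrix polynomial of degree at most $D$, where $RD\le d$, with $\|T(j)^{-1}\|\le1/\theta$ on $\mathcal J$. Then there is $j'\in\mathcal J$ such that $\|T(t)^{-1}\|\le6/\theta$ on the complex disc $|t-j'|\le\varrho/(8d^2)$.

**Proof** - a) Let $p_*$ be the maximum of $|p|$ on the convex hull. Markov's polynomial inequality gives $|p'|\le d^2p_*/\varrho$ there. Hence $p_*\le1+p_*/2$, so $p_*\le2$. Iteration gives $|p^{(i)}|\le2(d^2/\varrho)^i$. Taylor's formula then bounds $|p(t)-p(j)|$ by $2(e^{1/8}-1)<1/2$.

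b) Let $j'$ maximize $|\det T|$ on $\mathcal J$, with maximum $\Delta$. By a), $|\det T|\ge\Delta/2$ on the disc. For real unit vectors $e,e'$, the polynomial $e^T(\operatorname{adj}T)e'$ is bounded by $\Delta/\theta$ on $\mathcal J$, hence by $3\Delta/(2\theta)$ on the disc. Separating real and imaginary parts gives $\|\operatorname{adj}T\|\le3\Delta/\theta$ there. $\Box$

Let $\mathcal Z=\{0,1\}^k\times\mathbb Z$, with points $z=(x,y)$ of mass $2^{-k}$ each. Integrals refer to this measure, and $\|f\|_\Omega$ is the $L^2$ norm on $\Omega$. For $w\in\mathbb Z^k$ put
$$
\ell_w(z)=y-w^Tx .
$$
Each *level* $\{\ell_w=j\}$ has mass one. For random $w$, integrals over neighbouring levels are nearly polynomial in $j$.

**Lemma (L2)** - Fix integers $b\ge600$, $H\ge2$, $D\ge1$ and $j_0$, a vector $\bar w\in\mathbb Z^k$, and a finite set $\Omega\subset\mathcal Z$. Let $\mathcal F$ be a space of real functions on $\mathcal Z$ of dimension at most $b$. Let $w-\bar w$ be uniform in $\{0,\dots,H-1\}^k$.

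With probability at least $1-b2^{-k/7}$, there is a linear map $f\mapsto p_f$ from $\mathcal F$ to the real polynomials of degree at most $D$ such that
$$
\Big|\int_{\Omega\cap\{\ell_w=j\}}f-p_f(j)\Big|\le\left(2^{-k/8}+b^{-D}\right)\|f\|_\Omega
$$
for all $f\in\mathcal F$ and all integers $j$ with $|j-j_0|\le H/b$.

**Proof** - Replacing $y$ by $y-\bar w^Tx-j_0$, we may assume $\bar w=0$ and $j_0=0$. Set each $f$ to zero outside $\Omega$, and define
$$
\hat f(x,\xi)=\sum_yf(x,y)e^{-2\pi\mathrm i\xi y},\qquad
\Psi_f(\xi)=2^{-k}\sum_x\hat f(x,\xi)e^{2\pi\mathrm i\xi w^Tx}.
$$
The integral of $f$ over level $j$ equals
$$
\int_{-1/2}^{1/2}\Psi_f(\xi)e^{2\pi\mathrm i\xi j}\,d\xi. \tag{2}
$$

First consider $1/H\le|\xi|\le1/2$. The number $\psi=\mathbb E\,e^{2\pi\mathrm i\xi w_1}$ satisfies $|\psi|\le1/(H|\sin\pi\xi|)\le1/2$. Now $\mathbb E|\Psi_f(\xi)|^2$ is a Hermitian form in $\hat f(\cdot,\xi)$, whose matrix is $4^{-k}$ times the $k$-th Kronecker power of a $2\times2$ matrix with eigenvalues $1\pm|\psi|$. Therefore
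$$
\mathbb E|\Psi_f(\xi)|^2\le(3/4)^k\,2^{-k}\sum_x|\hat f(x,\xi)|^2 .
$$
Let $\Xi$ be the sum of $\int_{1/H\le|\xi|\le1/2}|\Psi_f|^2$ over an orthonormal basis of the restriction of $\mathcal F$ to $\Omega$. By Parseval's identity, $\mathbb E\,\Xi\le b(3/4)^k$. Hence $\Xi\le2^{-k/4}$ with probability at least $1-b2^{-k/7}$. In that event, by Cauchy–Schwarz, these frequencies contribute at most $2^{-k/8}\|f\|_\Omega$ to (2), for all $f$ and $j$ at once.

For $|\xi|<1/H$, replace $e^{2\pi\mathrm i\xi j}$ by its Taylor polynomial of degree $D$. The error is at most $(2\pi/b)^{D+1}/(D+1)!\le b^{-D}$. Also $\int|\Psi_f|\le\|f\|_\Omega$, by Cauchy–Schwarz and Parseval. The real part of the resulting integral over $|\xi|<1/H$ is the required $p_f$. $\Box$

The accuracy $2^{-k/8}$ is too coarse for the Riccati inequality. By reweighting points, it can be raised to any fixed power.

**Lemma (L3)** - For every integer $E\ge1$ there are $\gamma\in(0,1/2)$ and an integer $d$ such that the following holds for all large $k$, with $b=\lceil2^{\gamma k}\rceil$.

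Let $u:\mathcal Z\to\mathbb R^R$ satisfy $|u|\le1$, where $R\le b^{1/3}$. Then there exist

- a vector $w\in\mathbb Z^k$ and a set $\mathcal J$ of $2b+1$ consecutive integers, with all entries and elements of modulus at most $2^{k/2}$,
- a probability distribution $\mu$ on $\{\ell_w\in\mathcal J\}$,
- an $\mathbb R^R$-valued polynomial $p$ of degree at most $d$,

such that
$$
\Big|\sum_{\ell_w(z)=j}\mu(z)u(z)-p(j)\Big|\le2^{-Ek}\qquad(j\in\mathcal J). \tag{3}
$$

**Proof** - We apply Lemma L2 on $K$ successively finer scales. If (3) fails, there is a separating functional. At each scale we shrink its norm while nearly preserving its values, until these two properties conflict. Put
$$
\delta=2^{-Ek},\quad\theta=2^{-k/9},\quad K=28E,\quad\gamma=\frac1{2000K^2},\quad D=\lceil3E/\gamma\rceil,\quad d=KD,
$$
and $H_s=b^{4(K-s)+2}$ for $0\le s\le K$. For large $k$,
$$
b^{-D}\le\delta^3,\qquad b^{10K^2}\le2^{k/100},\qquad8(RD)^2\le b,\qquad6k\le b. \tag{4}
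$$
Let $\mathcal U$ be spanned by the products of components of $u$ with polynomials in $(x,y)$ of degree at most $d$. Let $\mathcal F$ be spanned by $\mathcal U$ and the pairwise products of its elements. Neither space depends on $w$, and $\dim\mathcal F\le2R^2(k+2)^{2d}\le b$ for large $k$.

*1) Choice of $w$.* Draw $w$ uniformly from $\{0,\dots,H_0-1\}^k$ and write $\ell=\ell_w$. Let $w^s$ be $w$ with its entries rounded down to multiples of $H_s$. Put $j_0=0$. For arbitrary integers $j_1,\dots,j_K$ of modulus at most $H_0$, define $\mathcal B_s=\{|\ell_{w^s}-j_s|\le2kH_s\}$. Then
$$
\{|\ell-j_s|\le kH_s\}\subseteq\mathcal B_s\subseteq\{|\ell-j_s|\le3kH_s\}. \tag{5}
$$

Let $\Omega_0=\mathcal B_0$. For $s\ge1$, we obtain $\Omega_s$ from $\Omega_s'=\Omega_{s-1}\cap\mathcal B_s$ by removing outliers, in the manner of [16]. Take an orthonormal basis $(f_i)$ of the restriction of $\mathcal U$ to $\Omega'_s$, and delete the points where $\sum_if_i^2>b^2$. This sum has integral at most $b$, so the deleted mass is at most $1/b$. By Cauchy–Schwarz, every vector function $f$ with components in $\mathcal U$ satisfies
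$$
|f(z)|\le b\,\|f\|_{\Omega_s'}\qquad(z\in\Omega_s). \tag{6}
$$

The set $\Omega_s$ depends only on $w^s$ and $j_1,\dots,j_s$. Given $w^s$, the vector $w-w^s$ is uniform in $\{0,\dots,H_s-1\}^k$. So Lemma L2 applies to $\Omega_s$, $H_s$ and $j_s$, conditionally on $w^s$. Its total failure probability, over all $s<K$ and all choices of $j_1,\dots,j_s$, is at most
$$
K(2H_0+1)^K\,b\,2^{-k/7}\le b^{10K^2}2^{-k/7}<1 .
$$
Fix a $w$ for which it never fails. We are now free to choose the $j_s$, and functions in $\mathcal F$, depending on $w$.

*2) Rescaling of $u$.* Let $\mathcal J_s$ be the set of integers within $H_s/b$ of $j_s$. Starting from $u_0=u$, we choose the $j_s$ so that these sets are nested, together with functions $u_s$ such that $|u_s|\le1$ on $\Omega_s$. Each $u_s$ will be $u$ multiplied by a matrix polynomial in $\ell$ of degree at most $sD$, so its components lie in $\mathcal U$.

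Given $j_s$ and $u_s$, with $s<K$, put
$$
\bar u_s(j)=\int_{\Omega_s\cap\{\ell=j\}}u_s,\qquad\Gamma_s(j)=\int_{\Omega_s\cap\{\ell=j\}}u_su_s^T .
$$
The mass of $\Omega_s$ is at most $5kH_0$, and $(2^{-k/8}+b^{-D})\sqrt{5kH_0}\le\theta$ by (4). Apply the estimate of Lemma L2 to each entry and sum the squares. This gives polynomials $p_s$ and $P_s=P_s^T$ of degree at most $D$ with
$$
|\bar u_s-p_s|\le\theta,\qquad\|\Gamma_s-P_s\|\le\theta\qquad\text{on }\mathcal J_s. \tag{7}
$$
Thus $T_s=P_s+2\theta\,\mathrm{Id}$ satisfies
$$
\Gamma_s+\theta\,\mathrm{Id}\preceq T_s\preceq\Gamma_s+3\theta\,\mathrm{Id}\preceq2\,\mathrm{Id}\qquad\text{on }\mathcal J_s. \tag{8}
$$
By Lemma L1 b), $\|T_s^{-1}\|\le6/\theta$ on a disc of radius $H_s/b^2$ centred at some $j'\in\mathcal J_s$. Let $\Lambda_s$ be the Taylor polynomial of $T_s^{-1}$ at $j'$, of degree $D$. Cauchy's estimates give
$$
\|\Lambda_s(t)-T_s(t)^{-1}\|\le12b^{-D-1}/\theta\le\delta^2\qquad(|t-j'|\le H_s/b^3). \tag{9}
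$$

Choose $j_{s+1}$ so that the integers within $3kH_{s+1}$ of it lie in $\mathcal J_s$ and include $j'$. Then $\mathcal J_{s+1}\subseteq\mathcal J_s$, and in particular $|j_{s+1}|\le H_0$. Since $6kH_{s+1}\le H_s/b^3$, both (8) and (9) hold on every level that meets $\mathcal B_{s+1}$. Define
$$
u_{s+1}=\theta^{2/3}\Lambda_s(\ell)\,u_s .
$$
There are at most $7kH_0$ such levels, and on each of them
$$
\int_{\Omega_s\cap\{\ell=j\}}|\Lambda_s(j)u_s|^2\le2\operatorname{tr}\left(T_s^{-1}\Gamma_sT_s^{-1}\right)(j)+2\delta^4\le4R/\theta .
$$
By (6) and (4), on $\Omega_{s+1}$ we have
$$
|u_{s+1}|\le\theta^{1/6}\,b\sqrt{28kH_0R}\le2^{-k/54}2^{k/100}\le1 .
$$
This completes the construction.

*3) Separation.* Take $\mathcal J=\mathcal J_K$. It has $2b+1$ elements, and $w$ and $\mathcal J$ are bounded by $H_0\le2^{k/2}$. Suppose that no $\mu$ and $p$ satisfy (3). For a sequence $a:\mathcal J\to\mathbb R^R$, write $\|a\|_1=\sum_j|a(j)|$.

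The sequences of level sums in (3) form a compact convex set, at uniform distance more than $\delta$ from the polynomials of degree at most $d$. Separation gives a sequence $a_0$ with $\|a_0\|_1=1$, orthogonal on $\mathcal J$ to those polynomials, whose pairing with this set exceeds $\delta$. Taking point masses for $\mu$,
$$
a_0(\ell(z))^Tu(z)>\delta\qquad\text{whenever }\ell(z)\in\mathcal J .
$$
Put
$$
a_{s+1}(j)=\theta^{-2/3}T_s(j)a_s(j),\qquad\varphi_s(z)=a_s(\ell(z))^Tu_s(z).
$$
Each $T_s$ is a symmetric polynomial of degree at most $D$, so $a_s$ is orthogonal to the polynomials of degree at most $(K-s)D$. We claim that
$$
\|a_s\|_1\le(4\theta^{1/3})^s,\qquad\varphi_s\ge\delta-2s\delta^2\ \text{ on }\Omega_s\cap\{\ell\in\mathcal J\}. \tag{10}
$$

This holds for $s=0$. Assume it for some $s<K$. Since $\varphi_s\ge0$ and $|u_s|\le1$ on that set, each $j\in\mathcal J$ satisfies
$$
|\Gamma_s(j)a_s(j)|=\Big|\int_{\Omega_s\cap\{\ell=j\}}u_s\varphi_s\Big|\le\int_{\Omega_s\cap\{\ell=j\}}\varphi_s=a_s(j)^T\bar u_s(j).
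$$
Sum over $j$, and use (7) and the orthogonality of $a_s$ to $p_s$. This yields $\|\Gamma_sa_s\|_1\le\theta\|a_s\|_1$. By (8), $\|T_sa_s\|_1\le4\theta\|a_s\|_1$, which proves the first part of (10) for $s+1$. Moreover $\varphi_{s+1}=a_s^TT_s\Lambda_su_s$. By (8) and (9), this differs from $\varphi_s$ by at most $2\delta^2$ on $\Omega_{s+1}\cap\{\ell\in\mathcal J\}$, which proves the second part.

By (5), the level $\{\ell=j_K\}$ lies in every $\mathcal B_s$. It has mass one, and the total deleted mass is at most $K/b<1$. So it contains a point $z\in\Omega_K$, where
$$
\delta/2\le\varphi_K(z)\le\|a_K\|_1\le4^K2^{-28Ek/27}.
$$
This is false for large $k$. $\Box$

**Lemma (L4)** - For every integer $E\ge1$ there is $c_1>0$ such that the following holds for all large $k$ and all $\epsilon\in[2^{-Ek},1/4]$. Suppose that positive semidefinite $r\times r$ matrices satisfy
$$
\operatorname{tr}(Q_{w,i}V_z)=\left(\ell_w(z)-i-\tfrac12\right)^2-\epsilon \tag{11}
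$$
for all $z=(x,y)\in\mathcal Z$ with $-2^k\le y<2^k$, and all $(w,i)\in\mathbb Z^{k+1}$ with entries of modulus at most $2^{k/2}$. Then $r>2^{c_1k}$.

For comparison, when $\epsilon=0$ there is a factorization of size $k+2$.

**Proof** - Take $\gamma,d,b$ from Lemma L3 for the exponent $E+7$. It suffices to rule out $r^2+1\le b^{1/3}$.

After restricting to the range of $\sum_zV_z$ and applying a congruence, we may assume $\sum_zV_z=\mathrm{Id}$. Summing (11) over $z$ then gives $\operatorname{tr}Q_{w,i}\le2^{2k+1}2^{2k+2}\le2^{5k}$.

Apply Lemma L3 to $u(z)=(V_z,1)/(r+1)$, extended by zero to the other values of $y$. All points with $\ell_w\in\mathcal J$ have $|y|\le(k+1)2^{k/2}<2^k$. With $\zeta=2^{-(E+6)k}$, we obtain a symmetric matrix polynomial $P$ and a scalar polynomial $p$, of degree at most $d$, such that
$$
\Big\|\sum_{\ell_w(z)=j}\mu(z)V_z-P(j)\Big\|\le\zeta,\qquad|\mu\{\ell_w=j\}-p(j)|\le\zeta\qquad(j\in\mathcal J).
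$$
In particular, $\tilde P=P+2\zeta\,\mathrm{Id}$ is positive definite on $\mathcal J$.

For $i\in\mathcal J$, consider the polynomial
$$
\operatorname{tr}\left(Q_{w,i}\tilde P(t)\right)-\left[\left(t-i-\tfrac12\right)^2-\epsilon\right]p(t),
$$
of degree at most $d+2$. By (11), its modulus on $\mathcal J$ is at most $3\zeta2^{5k}+\zeta(2b+1)^2\le4\cdot2^{-k}\epsilon$. If also $i+1\in\mathcal J$, Lemma L1 a) gives
$$
\operatorname{tr}\left(Q_{w,i}\tilde P(i+\tfrac12)\right)\le\epsilon\left[8\cdot2^{-k}-p(i+\tfrac12)\right]. \tag{12}
$$

Since $\mu$ has total mass one and $p\ge-\zeta$ on $\mathcal J$, the maximum of $|p|$ on $\mathcal J$ is attained at some $j'$ with $p(j')\ge1/(3b)$. By Lemma L1 a), $p\ge1/(6b)>8\cdot2^{-k}$ within distance $b/(8d^2)$ of $j'$. Hence the right side of (12) is negative for at least $\lfloor b/(8d^2)\rfloor$ values of $i$.

For each such $i$, the matrix $\tilde P$ is positive definite at $i$ and is not positive semidefinite at $i+1/2$. So $\det\tilde P$ vanishes in between. This determinant is a nonzero polynomial of degree at most $rd$. Thus $rd\ge\lfloor b/(8d^2)\rfloor$, which contradicts $r^2+1\le b^{1/3}$ for large $k$. $\Box$

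It remains to find (11) inside the MARE. A code will let us do this with only $O(k)$ channels at a fixed arrival probability.

**Lemma (L5)** - There is $\beta\in(0,1)$ such that, for all large $k$ and $M=64k$, there are $G\in\{0,1\}^{3k\times M}$ and $\rho\in\{0,\dots,64\}^{3k}$ with the following properties.

a) Each row of $G$ has 64 ones, and any set of at most $\beta k$ columns is linearly independent modulo 2.

b) All elements of $\mathcal S=\{\omega\in\{0,1\}^M:G\omega=\rho\}$ have the same number of ones. On some set of $2k+1$ coordinates, they take all $2^{2k+1}$ possible values.

**Proof** - Gallager [17, Ch. 2] proved that, for fixed column weight at least 3 and fixed larger row weight, there are regular binary parity check matrices of every large admissible length whose minimum distance is at least a fixed fraction of the length. Weights 3 and 64 give a).

The vector $G\omega$ takes at most $65^{3k}<2^{21k}$ values, so some $\rho$ has $|\mathcal S|\ge2^{43k}$. Summing the equations gives $3\sum_i\omega_i=\sum_i\rho_i$ on $\mathcal S$. By the Sauer–Shelah lemma [18], a family that takes all values on no set of $2k+1$ coordinates has at most $\sum_{i\le2k}\binom Mi\le(32e)^{2k}<2^{14k}$ elements. This proves b). $\Box$

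We can now define the plant. Let $\kappa$ be the least integer with
$$
q=(1-\bar\nu)^\kappa\le2^{-105/\beta},
$$
and put $k=\lfloor m/(129\kappa)\rfloor$ and $M=64k$. The state is $(v,\sigma)$, with $v=(v_0,\dots,v_M)$, so $n=M+2\le m$. The dynamics are
$$
A(v,\sigma)=(0,\;2\sigma+v_0). \tag{13}
$$
For each $i=1,\dots,M$, there are $\kappa$ sensors reading $v_i$ and $\kappa$ sensors reading $v_i-v_0$. The remaining sensors, at least $\kappa k$ of them, read $\sigma$.

Call one of the $2M$ forms $v_i$, $v_i-v_0$ *lost* if none of its readings arrives. The forms are lost independently, each with probability $q$. Write $C^TN_IC=\operatorname{diag}(\Phi_I,n_I)$, and for $X\succ0$ of size $M+1$ put
$$
h(X)=\sum_I\eta_I^2\left[(X+\Phi_I)^{-1}\right]_{00}=\sum_I\frac{\eta_I^2}{\min_{v_0=1}v^T(X+\Phi_I)v}. \tag{14}
$$

**Lemma (L6)** - There is $c_2>0$ such that the following holds for large $k$. Suppose that an LMI in $X$ accepts every $X$ with $0\prec X\prec2^{-k}\mathrm{Id}$ and $h(X)\le4$, and accepts no $X\succ0$ with $h(X)>2^{2k}$. Then its size exceeds $2^{c_2k}$.

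**Proof** - Number the coordinates so that those of Lemma L5 b) come first. Write $v'=(v_1,\dots,v_M)$ and
$$
x(v)=(v_1,\dots,v_k),\qquad y(v)=\sum_{j=0}^k2^jv_{k+1+j}-2^kv_0 .
$$
Put $\lambda=2^{148k}q^M\le1$ and $\lambda'=2^{-3k}q^M$. For $(w,i)$ as in Lemma L4, let $f(v)=y(v)-w^Tx(v)-(i+\frac12)v_0$, and define $X_{w,i}$ by
$$
v^TX_{w,i}v=\lambda\left(f(v)^2+|Gv'-\rho v_0|^2\right)+\lambda'|v|^2 .
$$
The coefficient vector of $2f$ is integral and has norm at most $2^{k+3}$. Hence, for large $k$,
$$
\lambda'\,\mathrm{Id}\preceq X_{w,i}\preceq2^{151k}q^M\,\mathrm{Id}\prec2^{-k}\mathrm{Id}.
$$

*1) The matrices $X_{w,i}$ are accepted.* Split the arrival patterns in (14) into three classes.

In the first class, both forms of some index $j$ arrive. The minimum in (14) is then at least $\min_{v_j}[v_j^2+(v_j-1)^2]=1/2$. This class contributes at most 2.

In all other patterns, every index loses a form. Let $\mathcal E$ be the set of indices that lose both. The second class consists of the patterns with $|\mathcal E|>\beta k$. Each index has three possible outcomes, so this class has probability at most $3^Mq^{M+\beta k}$. The minimum in (14) is at least $\lambda'$. Since $3^{64}<2^{102}$, the contribution is at most $2^{105k}q^{\beta k}\le1$.

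The third class has $|\mathcal E|\le\beta k$, and probability at most $(2q)^M$. For such a pattern, form a square integer matrix $F$ whose rows are

- the form $2f$,
- the form that arrives for each index outside $\mathcal E$,
- $|\mathcal E|$ rows of $Gv'-\rho v_0$ whose restriction to the columns $\mathcal E$ is invertible modulo 2.

The last rows exist by Lemma L5 a). Modulo 2 we have $2f\equiv v_0$. So $Fv\equiv0$ forces first $v_0\equiv0$, then $v_j\equiv0$ outside $\mathcal E$, and then $v_j\equiv0$ on $\mathcal E$. Thus $\det F$ is odd, and $|\det F|\ge1$.

The row norms of $F$ are at least one, and their product is at most $2^{k+3}2^{32k}2^{7k}\le2^{41k}$. By Hadamard's inequality, the entries of $F^{-1}$ have modulus at most $2^{41k}$. For $v_0=1$ it follows that
$$
v^T(X_{w,i}+\Phi_I)v\ge\frac\lambda4|Fv|^2\ge\frac{\lambda\,2^{-82k}}{4(M+1)}\ge\lambda2^{-84k}.
$$
The third class therefore contributes at most $(2q)^M2^{84k}/\lambda=1$. Altogether $h(X_{w,i})\le4$.

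*2) Valid inequalities.* Append the block $X-\frac{\lambda'}2\mathrm{Id}$ to the LMI. It still accepts all $X_{w,i}$, and it now accepts only matrices $X\succ0$ with $h(X)\le2^{2k}$.

For each $z=(x,y)$ with $-2^k\le y<2^k$, Lemma L5 b) provides $v_z=(1,\omega)$ with $\omega\in\mathcal S$, $x(v_z)=x$ and $y(v_z)=y$. Exactly $M$ of the $2M$ forms are nonzero at $v_z$. With probability $q^M$ these are all lost, and then $v_z^T\Phi_Iv_z=0$. By (14), $h(X)\ge q^M/(v_z^TXv_z)$. Consequently the affine function
$$
f_z(X)=\left(v_z^TXv_z-2^{-2k}q^M\right)/\lambda
$$
is nonnegative on every accepted $X$.

*3) Factorization.* Substitution gives
$$
f_z(X_{w,i})=\left(\ell_w(z)-i-\tfrac12\right)^2-\epsilon,\qquad\epsilon=2^{-150k}\left(1-2^{-k}|v_z|^2\right).
$$
By Lemma L5 b), $\epsilon$ does not depend on $z$. It lies in $[2^{-151k},1/4]$ for large $k$. If the original LMI has size $r$, Proposition P2 and Lemma L4 with $E=151$ yield $r+M+2>2^{c_1k}$. We can take $c_2=c_1/2$. $\Box$

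**Theorem (LMI size)** - For every $\bar\nu\in(0,1)$ there is $c>0$ such that the following holds for all large $m$. Consider the unstable plant (13), which has $m$ scalar sensors, at most $m$ states, and matrices $A,C$ with entries in $\{-1,0,1,2\}$.

1) Let $W=\mathrm{Id}$. Suppose that an LMI in $Y$ accepts a matrix $Y\succ0$ only if $Y^{-1}\succ g(Y^{-1})$, and that it accepts every $Y\succ0$ with
$$
Y^{-1}\succ2^{cm}\,g(Y^{-1}).
$$
Then its size exceeds $2^{cm}$. In particular, this applies to every exact description of the Riccati inequality.

2) Let $W^{-1}=\operatorname{diag}(X,1)$ with $X\succ0$. Then (1) converges. Let $\bar s(X)$ be the last diagonal entry of its limit. Suppose that an LMI in $X$ accepts every $X\succ0$ with $\bar s(X)<20$, and no $X\succ0$ with $\bar s(X)>2^{cm}$. Then its size exceeds $2^{cm}$.

In both cases the least possible size is $2^{\Theta(m)}$.

**Proof** - Choose $c>0$ so that $cm\le\min\{1,c_2\}\,k$ for large $m$. If $W=\operatorname{diag}(W_1,1)$, then (1) and (13) give
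$$
g\left(\operatorname{diag}(X^{-1},s)\right)=\operatorname{diag}(W_1,s^+),\qquad s^+=1+h(X)+\sum_I\frac{4\eta_I^2}{s^{-1}+n_I}.
$$
The probability that $n_I=0$ is at most $q^k\le2^{-105k}$. Therefore
$$
h(X)\le s^+\le5+h(X)+4q^ks. \tag{15}
$$

1) Substituting $Y=\operatorname{diag}(X,2^{-2k})$ produces an LMI in $X$ of the same size. Apply (15) with $s=2^{2k}$. If $0\prec X\prec2^{-k}\mathrm{Id}$ and $h(X)\le4$, then $s^+\le10$. Hence $Y^{-1}\succ2^kg(Y^{-1})$, and $X$ is accepted. Conversely, every accepted $X\succ0$ has $h(X)\le s^+<2^{2k}$. Lemma L6 gives the bound.

2) The iterates have the form $\operatorname{diag}(X^{-1},s_t)$, with $s_0=1$. They are nondecreasing, and (15) gives $s_{t+1}\le5+h(X)+s_t/2$. So they converge, and
$$
h(X)\le\bar s(X)\le10+2h(X).
$$
Thus $X\succ0$ is accepted if $h(X)\le4$ and rejected if $h(X)>2^{2k}$. Lemma L6 applies again.

Proposition P1 a) and b) provide LMIs of size $O(m2^m)$ for the two tasks, which proves the last assertion. $\Box$

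The constant $c$ obtained here is very small, and the matrices $X_{w,i}$ are exponentially ill-conditioned. The theorem concerns LMIs that are affine in $Y$ or in $W^{-1}$, as the LMI of [1] is. It does not bound the running time of other algorithms.
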